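\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\wn}[1]{\|#1\|_{W}}

\begin{document}

\begin{frontmatter}

\title{Exact output regulation for a semilinear reaction-diffusion system with input delay and unknown frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study error-feedback output regulation for a one-dimensional reaction-diffusion equation with an unknown, globally Lipschitz nonlinearity, a known input delay, and harmonic disturbances in all channels. The control acts at one end and the tracking error is measured at the other. We prove two global results.
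First, let the frequency be known and the Lipschitz constant be below a threshold fixed by the linear design. Then a linear repetitive controller drives the time average of the squared error to zero and has a finite noise gain. It achieves exact regulation with bounded state and input if and only if the nonlinear regulator equations are solvable.
Second, let the frequency be unknown, let an excitation condition hold, and let a linear stabilizer tolerate the range of slopes of the nonlinearity. The last condition allows strictly dissipative reactions with any Lipschitz constant. Then one adaptive controller achieves exact regulation whenever any control can.
The regulator equations are solvable for analytic nonlinearities under a smallness condition, while in a simple example they are unsolvable for a generic smooth nonlinearity. The main tool is a Carleman weight that is also a Zames--Falb multiplier at each point in space. Convergence is asymptotic, and no exponential rate is claimed.
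\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec1}

\subsection{Background}

Output regulation is well developed for linear parabolic systems. Internal models are available for infinitely many known frequencies \cite{Pau}, adaptive designs deal with unknown frequencies \cite{GZ,PA}, and finite-dimensional error-based regulators have been constructed in the presence of measurement delays \cite{LFW}. Our starting point is the work of Wang \emph{et al.} \cite{WHLZ}. They considered $w_t=w_{xx}+aw$ with a delayed flux input at $x=1$, the tracking error at $x=0$ as the only measurement, and disturbances of unknown frequency in every channel. They proved exponential regulation when certain matrix inequalities are feasible and the required feedforward is nonzero.

Linearity enters \cite{WHLZ} in two essential ways. The regulator equations form an initial value problem for an ODE in $x$, so they are always solvable. Their solution then merges all the unknown signals into one sinusoid at the input. Both facts are lost when the reaction term is nonlinear, as it is in most reaction-diffusion models. The regulator equations become a sideways Cauchy problem for a semilinear heat equation, which is ill-posed. The feedforward may contain infinitely many harmonics, all depending on the unknown nonlinearity.

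Nonlinear regulation theory begins with \cite{IB}; see \cite{AG} for model-based designs for PDEs. Even for ODEs, smooth finite-dimensional regulators cannot in general give exact regulation under unstructured perturbations \cite{BAM}. A common substitute is to remove finitely many harmonics from the error. This was done for ODEs in \cite{APM,LLWX}, and for distributed parameter systems with small signals and small initial states in \cite{NB}, the closest nonlinear result known to us. Exact regulation has been obtained for constant signals and contraction semigroups \cite{VB}, and by repetitive control \cite{HYON} for a class of minimum-phase ODEs \cite{AMW}.

These arguments do not apply to the non-collocated plant of \cite{WHLZ}. It is not passive, and its gain at the $k$th harmonic decays like $e^{-c\sqrt{k}}$, up to a power of $k$. An exact regulator must invert this gain. The loop seen by the nonlinearity therefore has infinite gain, and the usual small-gain argument fails for every positive Lipschitz constant. The same obstacle appears in inverse problems. There the standard analysis of the Landweber iteration is local and assumes a tangential cone condition \cite{HNS}, while the globally convergent method of \cite{BKK} puts a Carleman weight into the algorithm and needs the nonlinearity to be known. We know of no earlier result on exact regulation of this plant for harmonic signals and an unknown nonlinearity, even without delay and with known frequency.

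\subsection{Novelties}

We add an unknown globally Lipschitz term $g(x,w)$ to the model of \cite{WHLZ}. The coefficient $a$ and the delay remain known.

1) For any $a$ and any delay, a \emph{linear} repetitive controller is globally robust to every $g$ with small Lipschitz constant, provided the frequency is known (Theorem \ref{th1}). The threshold does not depend on the frequency, the amplitudes or the initial state. The mean-square error always tends to zero. If the regulator equations are solvable, the error itself tends to zero and the state converges.

2) For unknown frequency, solvability of the regulator equations is \emph{necessary and sufficient} for global exact regulation by error feedback (Theorem \ref{th2}). We assume that a linear stabilizer tolerates the slopes of $g$, which needs no smallness for strictly dissipative reactions. We also assume an excitation condition that reduces to the one in \cite{WHLZ} when $g=0$. The controller uses no bound on the frequency, and no information on $g$ beyond its range of slopes.

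3) Solvability is a real restriction. It holds for analytic $g$ under a smallness condition (Proposition \ref{pr2}). For the damped heat equation and the reference $\cos t$, it fails for a generic smooth $g$, however small its Lipschitz constant (Proposition \ref{pr3}).

The central estimate is Proposition \ref{pr4}. Each harmonic calls for a different Carleman weight $e^{-\alpha x}$, but the nonlinearity mixes the harmonics. We therefore let $\alpha$ depend on the frequency dual to the \emph{update index} of the controller, since different harmonics are learned at different speeds. We choose this dependence so that, for each $x$, the weight is a multiplier of the type introduced in \cite{ZF,WB}. Lipschitz nonlinearities are then bounded in the weighted norm, and the loop has finite gain. The weight appears only in the proof.

\subsection{Paper outline}

Section \ref{sec2} gives the problem, the controllers and the results, which are proved in Section \ref{sec3}. Section \ref{sec4} has two examples and Section \ref{sec5} concludes. Two linear lemmas are proved in the appendices.

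\section{Statement of main results}
\label{sec2}

We write $\|\cdot\|$ for $L^2$ norms and put $\T=\R/\mathbb{Z}$. A \emph{waveform} is a real function in $L^2(\T)$. The $k$th Fourier coefficient of a function $f$ on $\T$ is $f_k$. For an integer $r\ge0$, $P_r$ is the projection onto the harmonics $|k|<r$, and $Q_r=1-P_r$. The positive constants $c,C$ may change from line to line, and $f\asymp f'$ means $cf'\le f\le Cf'$.

\subsection{Problem formulation}

For $x\in(0,1)$ and $t>0$, consider
\begin{equation}\label{plant}
\left\{\begin{array}{l}
w_t=w_{xx}+aw+g(x,w)+d_1(x)p(t),\\
w_x(0,t)=d_2p(t),\qquad w_x(1,t)=U(t-\tau)+d_3p(t),\\
y_e(t)=w(0,t)-d_4p(t),\qquad \dot p(t)=Gp(t).
\end{array}\right.
\end{equation}
Here $a\in\R$ and $\tau>0$ are known, and only $y_e$ is measured. The function $g$, the coefficients $d_1\in L^\infty(0,1;\R^{1\times2})$ and $d_2,d_3,d_4\in\R^{1\times2}$, the matrix $G\in\R^{2\times2}$ and the initial values are unknown. Solutions are weak solutions in $C([0,\infty);L^2)\cap L^2_{\rm loc}([0,\infty);H^1)$.

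\begin{assumption}\label{as1}
The eigenvalues of $G$ are $\pm i\omega$ with $\omega>0$. The function $g$ is measurable in $x$, and $g(\cdot,0)\in L^2(0,1)$. Its difference quotients in $w$ lie in a known compact interval $I\subset[-L,L]$.
\end{assumption}

Assumption \ref{as1} is always in force. A \emph{period} means a positive integer multiple of $2\pi/\omega$. We say that a control $U$ \emph{regulates} \eqref{plant} if $y_e(t)\to0$ and
\begin{equation}\label{bdd}
\sup_{t\ge0}\big(\|w(\cdot,t)\|+\|U\|_{L^2(t,t+1)}\big)<\infty .
\end{equation}

\subsection{Regulator equations}

The regulator equations ask for a $2\pi/\omega$-periodic weak solution $(\Gamma,U_*)$, with $U_*\in L^2_{\rm loc}(\R)$, of
\begin{equation}\label{reg}
\left\{\begin{array}{l}
\Gamma_t=\Gamma_{xx}+a\Gamma+g(x,\Gamma)+d_1(x)p(t),\\
\Gamma(0,t)=d_4p(t),\qquad \Gamma_x(0,t)=d_2p(t),\\
\Gamma_x(1,t)=U_*(t-\tau)+d_3p(t).
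\end{array}\right.
\end{equation}

\begin{proposition}\label{pr1}
Problem \eqref{reg} has at most one solution. It has one if, for some initial state, some control achieves \eqref{bdd} and $t^{-1}\int_0^ty_e^2\to0$.
\end{proposition}

The control here may use full knowledge of the plant and the signals. The next result is a periodic variant of the Cauchy--Kovalevskaya arguments in \cite{GL,LR}.

\begin{proposition}\label{pr2}
Let $g(x,w)=\sum_{j\ge0}g_j(x)w^j$ for $|w|\le R$, and put
\[
\bar g(s)=\sum_{j\ge0}\|g_j\|_\infty s^j,\qquad
\bar d=\sup_t\big(\|d_1p\|+|d_2p|+|d_3p|+|d_4p|\big).
\]
There is $C_1=C_1(a,\omega)$ such that \eqref{reg} is solvable whenever $C_1(\bar d+\bar g(R))\le R$ and $C_1\bar g'(R)<1$.
\end{proposition}

\begin{proposition}\label{pr3}
Let $a=-1$, $d_1=d_2=d_3=0$, $d_4p(t)=\cos t$ and $0<L\le1/2$. Consider the complete metric space of all $g\in C_b^\infty([0,1]\times\R)$ with $|g_w|\le L$. The set of $g$ for which \eqref{reg} is solvable is meagre in this space.
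\end{proposition}

\subsection{Error-based stabilizer design}

We combine the observer of \cite{WHLZ} with a modal predictor as in \cite{Art,PT}. Let $\phi_0=1$ and $\phi_n=\sqrt2\cos n\pi x$ for $n\ge1$. Fix $N\ge0$ with $a<(N+1)^2\pi^2$, and set
\[
A={\rm diag}(a-n^2\pi^2)_{n=0}^N,\quad B=[\phi_0(1)\,\dots\,\phi_N(1)]^\top,\quad C_0=[\phi_0(0)\,\dots\,\phi_N(0)].
\]
By the Hautus test, there are a row $K$ and a column $\ell$ such that $A+BK$ and $A+\ell C_0$ are Hurwitz. With $\cL=\sum_{n=0}^N\ell_n\phi_n$, the stabilizer is
\begin{equation}\label{stab}
\left\{\begin{array}{l}
\hat w_t=\hat w_{xx}+a\hat w+\cL(x)\big(\hat w(0,t)-y_e(t)\big),\\
\hat w_x(0,t)=0,\qquad \hat w_x(1,t)=U(t-\tau),\\
\zeta(t)=e^{A\tau}\big[\langle\hat w(\cdot,t),\phi_n\rangle\big]_{n=0}^N+\int_{t-\tau}^te^{A(t-s)}BU(s)\,ds,\\
U(t)=K\zeta(t)+v(t).
\end{array}\right.
\end{equation}
The signal $v$ is designed later. The state of the loop is
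\[
X(t)=\big(w(\cdot,t),\hat w(\cdot,t),U(t+\cdot)\big)\in L^2(0,1)^2\times L^2(-\tau,0).
\]

Let $\Sigma_q$ be the linear loop formed by
\[
z_t=z_{xx}+(a+q(x,t))z+h,\quad z_x(0,t)=b_0,\quad z_x(1,t)=U(t-\tau)+b_1
\]
and by \eqref{stab}, with $y=z(0,t)+b_2$ in place of $y_e$. We denote its state by $Z$ and its input by $f=(h,b_0,b_1,b_2,v)$. The difference of two solutions of \eqref{plant}, \eqref{stab} solves $\Sigma_q$ for some measurable $q$ with values in $I$.

\begin{assumption}\label{as2}
There are $M,\delta>0$ such that, for every measurable $q$ with values in $I$ and all $t\ge t_0$, the solutions of $\Sigma_q$ satisfy
\begin{multline}\label{iss}
\|Z(t)\|^2+\int_{t_0}^te^{-2\delta(t-s)}\big(\|z\|^2+y^2+U^2\big)\,ds\\
\le Me^{-2\delta(t-t_0)}\|Z(t_0)\|^2+M\int_{t_0}^te^{-2\delta(t-s)}\|f\|^2\,ds .
\end{multline}
\end{assumption}

\begin{lemma}\label{le1}
Assumption \ref{as2} holds in each of the following cases.
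\begin{itemize}
\item[(i)] $a$ and $\tau$ are arbitrary and $L\le L_1$, for some $L_1=L_1(a,\tau,K,\ell)>0$.
\item[(ii)] $\tau$ and $L$ are arbitrary, $a<0$, $a+\max I<0$, $K=0$ and $\ell=0$.
\end{itemize}
\end{lemma}

We call (ii) the strictly dissipative case. Next we describe the harmonic response of $\Sigma_0$. For $\sigma\in\R$, put $\mu=\sqrt{i\sigma-a}$ with ${\rm Re}\,\mu\ge0$, and
\begin{equation}\label{G}
\gamma(\sigma)=1+\sqrt{|\sigma|/2},\qquad
\cG(\sigma)=\frac{e^{-i\sigma\tau}\det(i\sigma-A)}{\det(i\sigma-A-BK)\,\mu\sinh\mu},
\end{equation}
with removable singularities filled in. Define the Cauchy operator
\[
(\cC h)(x)=\int_0^x\frac{\sinh\mu(x-\xi)}{\mu}\,h(\xi)\,d\xi .
\]

\begin{lemma}\label{le2}
Let the only inputs of $\Sigma_0$ be $h(x)e^{i\sigma t}$ and $v=ue^{i\sigma t}$. The amplitudes of its harmonic solution satisfy
\begin{equation}\label{rep}
z=y\cosh\mu x-\cC h=\cG u\cosh\mu x+\cR h,\qquad y=\cG u+(\cR h)(0),
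\end{equation}
where $\cR$ is an integral operator. Uniformly in $\sigma\in\R$, $x,\xi\in[0,1]$ and $\gamma'\ge\gamma=\gamma(\sigma)$,
\begin{gather*}
|\cG|\asymp\gamma^{-1}e^{-\gamma},\qquad |d\cG/d\sigma|\le Ce^{-\gamma},\qquad |\cR(x,\xi)|\le C\gamma^{-1}e^{-\gamma(\xi-x)_+},\\
|\cosh\mu x|\le Ce^{\gamma x},\qquad |\mu^{-1}\sinh\mu x|\le Ce^{\gamma'x}/\gamma' .
\end{gather*}
\end{lemma}

Fix $\kappa>0$ with $\kappa\sup|\cG|^2\le1/2$. We call $(a,\tau,K,\ell,\kappa)$ the \emph{design data}.

Let Assumption \ref{as2} hold, let $T$ be a period, and let $v(t)=V(t/T)$ for a waveform $V$. By \eqref{iss}, an iterate of the period map is a contraction. Hence \eqref{plant}, \eqref{stab} has a unique $T$-periodic solution $X[V]$. Let $w[V]$ and $Y[V]$ be its plant state and its tracking error, as functions of $\theta=t/T\in\T$. Again by \eqref{iss},
\begin{equation}\label{lip}
\sup_t\|X[V](t)-X[V'](t)\|+\|Y[V]-Y[V']\|\le C\|V-V'\| .
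\end{equation}
A subscript $k$ on $\gamma,\mu,\cG,\cC,\cR$ means evaluation at $\sigma=2\pi k/T$.

\begin{lemma}\label{le3}
There is $c_1>0$, depending only on the design data, such that the following hold under Assumption \ref{as2}.
\begin{itemize}
\item[(i)] If $L\le c_1\gamma_r$, then $\psi\mapsto P_rY[V+\psi]$ is a bi-Lipschitz bijection of the space of real trigonometric polynomials of degree less than $r$. Its constants do not depend on $V$.
\item[(ii)] $\inf_V\|Y[V]\|=0$.
\item[(iii)] If \eqref{reg} is solvable, there is a waveform $V_*$ with $Y[V_*]=0$. The plant state and control of $X[V_*]$ are $\Gamma$ and $U_*$.
\end{itemize}
\end{lemma}

\subsection{Repetitive regulator design}

Define the filter $H_T$ by
\[
(H_TY)_k=\kappa\,\overline{\cG(2\pi k/T)}\,Y_k .
\]
It maps waveforms to smooth waveforms. The update $V\mapsto V-H_TY[V]$ is a Landweber step with the adjoint frozen at the linear plant. The next proposition is a global estimate for this iteration.

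\begin{proposition}\label{pr4}
There are $c_0\in(0,c_1]$ and $C$, depending only on the design data, with the following property. Let Assumption \ref{as2} hold, let $T$ be a period, and let $L\le c_0\gamma_r^{3/4}$. For waveforms $V',V^0,V^1,\dots$, put $u^m=V^m-V'$ and $y^m=Y[V^m]-Y[V']$. Suppose that
\begin{equation}\label{iter}
Q_ru^{m+1}=Q_ru^m-Q_rH_T(y^m+e^m)+b^{m+1},\qquad m\ge0,
\end{equation}
with waveforms $e^m$ and $b^m$. Set $b^0=Q_ru^0$ and
\[
D_n=\sum_{m\le n}\|b^m\|+\Big(\sum_{m\le n}\big(\|e^m\|^2+\|P_ry^m\|^2\big)\Big)^{1/2}.
\]
Then, for every $n$,
\begin{equation}\label{key}
\sum_{|k|\ge r}\max_{m\le n}|u^m_k|^2+\sum_{m\le n}\|y^m\|^2\le CD_n^2 .
\end{equation}
If $\sup_nD_n<\infty$, then $V^m\to V'$ in $L^2(\T)$.
\end{proposition}

Suppose first that a period $T$ is known. We allow a measurement noise $\epsilon\in L^2_{\rm loc}$, so that \eqref{stab} is fed by $y_e+\epsilon$. Fix an integer $n_0\ge1$, put $t_m=mn_0T$, and use
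\begin{equation}\label{lin}
\left\{\begin{array}{l}
v(t)=V^m(t/T),\qquad t_m\le t<t_{m+1},\\
\hat Y^m(\theta)=(y_e+\epsilon)(t_{m+1}-T+\theta T),\qquad 0\le\theta<1,\\
V^{m+1}=V^m-H_T\hat Y^m .
\end{array}\right.
\end{equation}
The controller \eqref{stab}, \eqref{lin} is linear and causal, and it does not depend on $g$.

\begin{theorem}\label{th1}
Let $a\in\R$ and $\tau>0$ be arbitrary. There is $L_0>0$, depending only on the design data, such that the following holds when $L\le L_0$ and $n_0$ is large enough in terms of the design data and $T$. For every waveform $V'$ and every $t\ge0$, all solutions of \eqref{plant}, \eqref{stab}, \eqref{lin} satisfy
\begin{multline}\label{main}
\|X(t)-X[V'](t)\|^2+\int_0^ty_e^2
\le C\Big(\|X(0)-X[V'](0)\|^2+\|V^0-V'\|^2\\
+(1+t)\|Y[V']\|^2+\int_0^t\epsilon^2\Big),
\end{multline}
where $C$ depends only on the design data, $T$ and $n_0$. Moreover:
\begin{itemize}
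\item[(i)] Whether or not \eqref{reg} is solvable,
\[
\limsup_{t\to\infty}\frac1t\int_0^ty_e^2\le C\limsup_{t\to\infty}\frac1t\int_0^t\epsilon^2 .
\]
\item[(ii)] If \eqref{reg} is solvable and $\epsilon\in L^2(0,\infty)$, the controller regulates \eqref{plant} from every initial state. In addition, $y_e\in L^2(0,\infty)$ and
\begin{equation}\label{conv}
\|w(\cdot,t)-\Gamma(\cdot,t)\|+\|U-U_*\|_{L^2(t,t+1)}\to0 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
If \eqref{reg} is not solvable and $\epsilon=0$, then (i) and Proposition \ref{pr1} show that \eqref{bdd} fails. No control that removes the mean-square error can avoid this. By \eqref{main} and Lemma \ref{le3}(ii), the state grows like $o(\sqrt t)$.
\end{remark}

\subsection{Adaptive regulator design}

Now $\omega$ is unknown, $L$ need not be small, and there is no measurement noise. We require that the exogenous signals cannot cancel one another in the error.

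\begin{assumption}\label{as3}
For no measurable $q$ with values in $I$ does the problem
\begin{gather*}
z_t=z_{xx}+(a+q(x,t))z+d_1p,\\
z_x(0,t)=d_2p,\qquad z_x(1,t)=d_3p,\qquad z(0,t)=d_4p
\end{gather*}
have a solution on $t\in\R$ that is bounded in $L^2(0,1)$.
\end{assumption}

\begin{remark}\label{re1}
We use facts (F1) and (F2) of Section \ref{sec3} to check this assumption in four cases.

(a) If $g=0$ and $I=\{0\}$, then (F1) forces $z=\Gamma$. The assumption then says that $U_*\not\equiv0$, which is the condition $b^2+c^2>0$ of \cite{WHLZ}.

(b) If that linear condition holds, the assumption holds for all small $L$, depending on the signals. Otherwise there are solutions $z$ with $q\to0$ uniformly. They are uniformly bounded by \eqref{iss}, applied to $(z,0,0)$, and (F2) gives a solution with $q=0$.

(c) For any $L$, it holds by (F1) if $d_3p$ is the only nonzero signal.

(d) In the strictly dissipative case, it holds if the reference is nonzero and large enough relative to the disturbances. Indeed, the energy inequality bounds the mean of $z(0,t)^2$ in terms of $d_1p$, $d_2p$ and $d_3p$.
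\end{remark}

The regulator consists of a clock, which looks for a period, and a learning law, which chooses waveforms.

\medskip\noindent\textbf{Clock.}
Time is divided into consecutive stages $n=1,2,\dots$. Stage $n$ starts with numbers $T_n\ge1$ and $J_n\ge0$, and a waveform $V^{(n)}$ with $\|V^{(n)}\|_{C^1}\le n$. Initially $T_1=J_1=1$. The stage contains one trial for each
\[
T'=T_n+jJ_n/n,\qquad j\in\mathbb{Z},\quad |j|\le n^2,\quad T'\ge1 .
\]
A trial starting at time $s$ applies $v(t)=V^{(n)}((t-s)/T')$ for $2n$ cycles of length $T'$. Its score $J(T')\ge0$ is given by
\[
J(T')^2=\frac1{nT'}\int_{s+nT'}^{s+2nT'}\!\big(|y_e(t)-y_e(t-T')|^2+|U(t)-U(t-T')|^2\big)dt .
\]
Let $J_{n+1}$ be the least score, and let $T_{n+1}$ be a value of $T'$ that attains it. The \emph{record} $\hat Y^{(n)}$ is $y_e$ on the last cycle of the stage, rescaled to $\T$.

\begin{lemma}\label{le4}
Let Assumptions \ref{as2} and \ref{as3} hold. However the $V^{(n)}$ are chosen, there are a period $T$ and constants $C,\delta_1>0$ such that, after a shift of the time origin,
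\begin{equation}\label{clock}
|T_n-T|+\sup_{{\rm stage}\ n}|v(t)-V^{(n)}(t/T)|+\sup_k\frac{|(\hat Y^{(n)}-Y[V^{(n)}])_k|}{1+|k|}\le Ce^{-\delta_1n}.
\end{equation}
\end{lemma}

\noindent\textbf{Learning law.}
To \emph{query} a smooth waveform $V$ means to apply it in the next stage $n$ for which $\|V\|_{C^1}\le n$, and to read the record. Until that stage, the previous waveform is kept.

Fix $\sigma_*\ge0$ with $L\le c_0\gamma(\sigma_*)^{3/4}$, and start with $V=0$. In round $m=1,2,\dots$, let $r$ be the largest value of $\lceil\sigma_*T_n/2\pi\rceil$ seen up to the start of the round. Let $\Psi_m$ be a finite $m^{-2}$-net, containing $0$, of the $L^2$ ball of radius $1/m$ in the real trigonometric polynomials of degree less than $r$. The round has two steps.
\begin{itemize}
\item[1.] Query $V+\psi$ for all $\psi\in\Psi_m$, and compute $\|P_r\hat Y\|$ for each record. If the least value is more than $m^{-2}$ below the value for $\psi=0$, replace $V$ by a minimizer and repeat this step.
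\item[2.] Put $V^m=V$, and let $\hat Y^{(n)}$ be the record of its last query. Begin the next round with $V=V^m-Q_rH_{T_n}\hat Y^{(n)}$.
\end{itemize}
Step 1 is a direct search \cite{KLT} over finitely many harmonics. If $L\le c_0$, we may take $\sigma_*=0$, and Step 1 is a single query.

\begin{theorem}\label{th2}
Under Assumptions \ref{as1}, \ref{as2} and \ref{as3}, the following are equivalent.
\begin{itemize}
\item[(a)] Some control regulates \eqref{plant} from some initial state.
\item[(b)] The regulator equations \eqref{reg} are solvable.
\item[(c)] The error feedback formed by \eqref{stab}, the clock and the learning law regulates \eqref{plant} from every initial state $X(0)$.
\end{itemize}
In that case \eqref{conv} holds. If a period $T\ge1$ is known and the clock is frozen at $T_n=T$, $J_n=0$, the same conclusions hold without Assumption \ref{as3}.
\end{theorem}

\section{Proof of main results}
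\label{sec3}

We use three standard facts about the heat equation on $(0,1)$. In (F1) and (F3), $z$ solves $z_t=z_{xx}+qz$ with $q$ bounded and $z_x(0,t)=0$.
\begin{itemize}
\item[(F1)] If $z(0,t)=0$ on an open time interval, then $z=0$ on that interval. This is the unique continuation theorem \cite{SS}, applied to the extension of $z$ by zero to $x<0$.
\item[(F2)] Suppose that a sequence of weak solutions is bounded in $L^\infty(L^2)$, with sources and Neumann data bounded in $L^2_{\rm loc}$. Then a subsequence converges strongly in $L^2_{\rm loc}(L^2)$ and weakly in $L^2_{\rm loc}(H^1)$. This follows from the energy inequality and the Aubin--Lions lemma.
\item[(F3)] Local parabolic smoothing gives $|z(0,t)|\le C\sup_{t-1\le s\le t}\|z(\cdot,s)\|$.
\end{itemize}

\subsection{Proof of Proposition \ref{pr1}}

The difference of two solutions of \eqref{reg} on $t\in\R$, periodic or not, satisfies the hypotheses of (F1). Hence $\Gamma$ is unique, and so is $U_*$. Since a shift by $2\pi/\omega$ preserves \eqref{reg}, every solution on $\R$ is periodic.

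If $t^{-1}\int_0^ty_e^2\to0$, there are periods $s_j\ge j$ with $\int_{s_j-j}^{s_j+j}y_e^2\le1/j$. By \eqref{bdd} and (F2), a subsequence of $w(\cdot,\cdot+s_j)$ converges, and $U(\cdot+s_j)$ converges weakly in $L^2_{\rm loc}$ along a further subsequence. The limit solves \eqref{reg} on $\R$. \qed

\subsection{Proof of Proposition \ref{pr2}}

Take $T=2\pi/\omega$. The numbers $\gamma_k-1=\sqrt{|k|\omega/2}$ are subadditive in $k$. Hence, for each $x\in[0,1]$,
\[
|f|_x=\sum_k|f_k|e^{(1-x)(\gamma_k-1)}
\]
is an algebra norm that dominates the supremum norm. The first two lines of \eqref{reg} amount to
\[
\Gamma_k=(d_4p)_k\cosh\mu_kx+(d_2p)_k\frac{\sinh\mu_kx}{\mu_k}-\cC_k\big(d_1p+g(\cdot,\Gamma)\big)_k .
\]
By Lemma \ref{le2}, the function $f$ with coefficients $\cC_kh_k$ satisfies
\[
|f(x)|_x+|\partial_xf(x)|_x\le C\int_0^x|h(\xi)|_\xi\,d\xi .
\]
Only the harmonics $k=\pm1$ occur in $p$. Thus, for a suitable $C_1$, the equation for $\Gamma$ is a fixed point problem for a contraction of the ball $\sup_x|\Gamma(x)|_x\le R$. The fixed point has bounded $\Gamma_x$, and the last line of \eqref{reg} defines $U_*$. \qed

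\subsection{Proof of Lemma \ref{le3}}

Consider a $T$-periodic solution of $\Sigma_0$ whose only inputs are $h$ and $v=u(t/T)$. Its Fourier coefficients satisfy \eqref{rep}. Use the first formula for $z_k$ when $|k|<r$, and the second when $|k|\ge r$. By Lemma \ref{le2}, the kernel in each case is at most $C\gamma_r^{-1}e^{\gamma_r(x-\xi)}$. Also, $|\cG_k\cosh\mu_kx|\le Ce^{-\gamma_r(1-x)}$ for $|k|\ge r$. Minkowski's inequality gives
\begin{multline}\label{car0}
\sup_xe^{-\gamma_rx}\|z(x,\cdot)\|\le C\big(\|P_ry\|+e^{-\gamma_r}\|Q_ru\|\big)\\
+\frac{C}{\gamma_r}\int_0^1e^{-\gamma_r\xi}\|h(\xi,\cdot)\|\,d\xi .
\end{multline}
Apply this to
\begin{equation}\label{diff}
\begin{gathered}
u=V-V',\qquad y=Y[V]-Y[V'],\qquad z=w[V]-w[V'],\\
h=g(\cdot,w[V])-g(\cdot,w[V']).
\end{gathered}
\end{equation}
Since $|h|\le L|z|$, the integral is absorbed when $L\le c_1\gamma_r$ with $c_1$ small. Thus
\begin{equation}\label{car}
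\sup_xe^{-\gamma_rx}\|z(x,\cdot)\|\le C\big(\|P_ry\|+e^{-\gamma_r}\|Q_ru\|\big).
\end{equation}

(i) If $Q_ru=0$, then \eqref{car} and $\cG_ku_k=y_k-(\cR_kh_k)(0)$ give $\|u\|\le C_r\|P_ry\|$. Together with \eqref{lip}, this shows that the map is bi-Lipschitz. Its image is closed, and it is open by invariance of domain. Hence the map is onto.

(ii) For large $r$, use (i) to choose $V$ with $Q_rV=0$ and $P_rY[V]=0$, and take $V'=0$. Then $y_k=(\cR_kh_k)(0)$ for $|k|\ge r$. By Lemma \ref{le2} and \eqref{car}, $\|Q_ry\|\le CL\gamma_r^{-1}\|Y[0]\|$. Therefore $\|Y[V]\|\le\|Q_rY[0]\|+\|Q_ry\|\to0$ as $r\to\infty$.

(iii) The observer in \eqref{stab} is exponentially stable (see \ref{appA}). With $y_e=0$ and $U=U_*$, it therefore has a periodic solution, which defines a periodic $\zeta$. Take $V_*(t/T)=U_*(t)-K\zeta(t)$. \qed

\subsection{Proof of Proposition \ref{pr3}}

We use a category argument in the spirit of \cite{Lew}. Take $K=0$, $\ell=0$ and $T=2\pi$, so that $U=v$. Let $\mathcal{E}_j$ be the set of $g$ for which \eqref{reg} has a solution with $\|V_*\|\le j$. It is closed by \eqref{iss} and (F2). We show that it has empty interior.

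Suppose that $g_0$ is an interior point. After multiplying $g_0$ by a number slightly below $1$, we may assume $\sup|\partial_wg_0|<L$. Let $\Gamma^0$ be the corresponding solution.

Let $\psi_r$ be the Chebyshev polynomial of degree $r$, multiplied by a cutoff of scale $r^{-2}$ that equals $1$ on $[-1,1]$ and vanishes for $|w|\ge1+r^{-2}$. The polynomial is bounded on this larger interval, uniformly in $r$. Markov's inequality then gives $|\psi_r^{(l)}|\le C_lr^{2l}$. Fix $0\le\chi\in C_c^\infty(0,1)$ with integral $1$, and put
\[
g=g_0+\varphi,\qquad \varphi(x,w)=\eta\,r^6\chi(r^6x)\psi_r(w),\qquad \eta=e^{-\gamma_r/2}.
\]
Since $\gamma_r\asymp\sqrt r$, we have $\varphi\to0$ in $C_b^\infty$. So $g\in\mathcal{E}_j$ for large $r$. Let $\Gamma$ be its solution.

The difference $z=\Gamma-\Gamma^0$ solves $\Sigma_0$ with $y=0$, $\|u\|\le2j$ and $h=h'+\varphi(\cdot,\Gamma^0)$, where $|h'|\le L|z|$. For large $r$, \eqref{car0} gives
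\[
\sup_xe^{-\gamma_rx}\|z(x,\cdot)\|\le C\big(e^{-\gamma_r}+\eta/\gamma_r\big)=o(\eta).
\]
Differentiating $z_r=-\cC_rh_r$ at $x=1$, we obtain
\begin{equation}\label{mom}
\Big|\int_0^1\frac{\cosh\mu_r(1-\xi)}{\cosh\mu_r}\,h_r(\xi)\,d\xi\Big|\le\frac{2j}{|\cosh\mu_r|}=o(\eta).
\end{equation}
The quotient in the integral is $O(e^{-\gamma_r\xi})$, so $h'$ contributes $o(\eta)$. On $[0,r^{-6}]$ the quotient is $1+o(1)$. Since $\Gamma^0_x\in L^2$, we have $\|\Gamma^0(\xi,\cdot)-\cos2\pi\theta\|\le C\sqrt\xi$. Hence $\|\psi_r(\Gamma^0(\xi,\cdot))-\cos2\pi r\theta\|\le C/r$ on that interval. It follows that $\varphi$ contributes $\eta(1/2+o(1))$, which contradicts \eqref{mom}. \qed

\subsection{Proof of Proposition \ref{pr4}}

In Steps 1--4, constants depend only on the design data. Sequences indexed by $m$ are extended by zero to $m<0$. In this proof a hat denotes the transform $\hat z(\nu)=\sum_mz^me^{-im\nu}$, $|\nu|\le\pi$. Fix $n$. We regard $b^m$, $e^m$ and $P_ry^m$ as data, and replace them by zero for $m>n$.

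\medskip\noindent\emph{Step 1: the weight.}
Put
\[
W_1(\nu)=\sum_{j\ge1}\frac{(1+\log j)^{3/2}}{j^2}(1-\cos j\nu),\qquad
W=\frac{W_1}{1+e^{2\gamma_r}W_1}.
\]
Define $\alpha(\nu)$ by $W=e^{-2\alpha}$, so that $\alpha\ge\gamma_r$. Splitting the sum at $j=1/|\nu|$ gives
\[
W_1(\nu)\asymp\Omega(|\nu|),\qquad \Omega(s)=s\lambda(s)^{3/2},\qquad \lambda(s)=3+\log(\pi/s).
\]
On $(0,\pi]$, $\Omega$ is increasing and $\Omega(s)/s$ is decreasing. For sequences $z^m\in L^2((0,1)\times\T)$ whose harmonics are square summable in $m$, set
\[
\wn{z}^2=\sum_k\int_{-\pi}^{\pi}\int_0^1e^{-2\alpha(\nu)x}|\hat z_k(x,\nu)|^2\,dx\,d\nu .
\]
Let $\Phi(z)^m=g(\cdot,w[V']+z^m)-g(\cdot,w[V'])$. We claim that
\begin{equation}\label{mult}
\wn{\Phi(z)}\le L\wn{z}\qquad\text{for real $z$ with }\sum_m\|z^m\|^2<\infty .
\end{equation}

For $0<x\le1$, the function $s\mapsto(s/(1+e^{2\gamma_r}s))^x$ is a composition of Bernstein functions, so it is a Bernstein function. It is bounded and vanishes at $0$. Hence it equals $\int_0^\infty(1-e^{-ts})\,d\pi_x(t)$ for a positive measure $\pi_x$ \cite[Chapter 3]{SSV}. Expanding the exponential shows that the even function $e^{-tW_1(\nu)}$ has nonnegative Fourier coefficients with sum $1$. Therefore
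\[
e^{-2\alpha(\nu)x}=W(\nu)^x=\sum_{j\ge1}a_j(x)(1-\cos j\nu),\qquad a_j(x)\ge0 .
\]
By Parseval's identity,
\[
\wn{z}^2=\pi\int_0^1\sum_{j\ge1}a_j(x)\sum_{m\in\mathbb{Z}}\|z^{m+j}(x,\cdot)-z^m(x,\cdot)\|^2\,dx .
\]
Since $|\Phi(z)^{m+j}-\Phi(z)^m|\le L|z^{m+j}-z^m|$ pointwise for all $m\in\mathbb{Z}$, this proves \eqref{mult}.

\medskip\noindent\emph{Step 2: the linear loop.}
Let $h=(h^m)$ be any square summable sequence in $L^2((0,1)\times\T)$. In Steps 2 and 3, we define $Q_ru$, $Q_ry$ and $z$ from $h$ and the data by the linear equations \eqref{rep} and \eqref{iter}. We write $z=\Lambda h$ and prove that
\begin{align}
\wn{\Lambda h}&\le C\gamma_r^{-3/4}\wn{h}+CD_n,\label{l1}\\
\sum_{|k|\ge r}\sup_m|u_k^m|^2+\sum_m\|y^m\|^2&\le C\big(\wn{h}^2+D_n^2\big).\label{l2}
\end{align}
We treat one harmonic at a time and drop the index $k$. Write $\|f\|_\alpha=\|e^{-\alpha x}f\|_{L^2(0,1)}$.

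If $|k|<r$, then $\hat z=\hat y\cosh\mu x-\cC\hat h$ and $\gamma\le\gamma_r\le\alpha$. By Lemma \ref{le2},
\begin{equation}\label{low}
\|\hat z\|_\alpha\le C|\hat y|+C\gamma_r^{-1}\|\hat h\|_\alpha .
\end{equation}

Now let $|k|\ge r$. Put $\rho=\kappa|\cG|^2\in(0,1/2]$ and $\eta^m=(\cR h^m)(0)$. Then
\begin{equation}\label{rec}
y^m=\cG u^m+\eta^m,\qquad u^{m+1}=(1-\rho)u^m-\kappa\overline{\cG}(\eta^m+e^m)+b^{m+1}
\end{equation}
for all $m\in\mathbb{Z}$. These sequences are square summable. Set
\[
\Delta=e^{i\nu}-1+\rho,\qquad S=\frac{e^{i\nu}-1}{\Delta},\qquad
f=\frac{\cG e^{i\nu}}{\Delta}\,\hat b-(1-S)\hat e .
\]
Transforming \eqref{rec} and using $\hat\eta\cosh\mu x=\cR\hat h+\cC\hat h$, we find
\begin{equation}\label{loop}
\hat y=S\hat\eta+f,\qquad \hat z=S\,\cR\hat h-(1-S)\,\cC\hat h+f\cosh\mu x .
\end{equation}
Thus the loop acts as the Cauchy operator for $|\nu|\ll\rho$, and as the stable operator $\cR$ for $|\nu|\gg\rho$.

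Put $s=|\nu|/\rho$. Since $|\Delta|^2=\rho^2+2(1-\rho)(1-\cos\nu)\asymp\rho^2(1+s)^2$,
\begin{equation}\label{S}
|S|\le\frac{Cs}{1+s},\qquad |1-S|\le\frac{C}{1+s},\qquad
\frac{|\cG|^2}{|\Delta|^2}\,|d\nu|\le\frac{C\,ds}{(1+s)^2}.
\end{equation}
Lemma \ref{le2} gives $\rho\asymp\gamma^{-2}e^{-2\gamma}$. Hence $\lambda(\rho)\asymp\gamma$ and $\Omega(\rho)\asymp\gamma^{-1/2}e^{-2\gamma}$. Let $E=e^{\gamma-\alpha}$. From $W\le W_1$, $1/W=1/W_1+e^{2\gamma_r}$ and $\gamma\ge\gamma_r$, we get
\begin{equation}\label{E}
\begin{aligned}
E^2&\le C\gamma^{-1/2}\,\frac{\Omega(|\nu|)}{\Omega(\rho)}\le C\gamma^{-1/2}(1+s),\\
E^{-2}&\le1+C\gamma^{1/2}\,\frac{\Omega(\rho)}{\Omega(|\nu|)}\le C\gamma^{1/2}(1+s^{-1}).
\end{aligned}
\end{equation}
Multiplying the kernels in Lemma \ref{le2} by $e^{-\alpha(x-\xi)}$ gives
\begin{equation}\label{ker}
|\hat\eta|+\|\cR\hat h\|_\alpha\le\frac{C}{\gamma}(1+E^{-1})\|\hat h\|_\alpha,\qquad
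\|\cC\hat h\|_\alpha\le\frac{C}{\gamma}(1+E)\|\hat h\|_\alpha .
\end{equation}
By \eqref{S} and \eqref{E}, $|S|(1+E^{-1})\le C\gamma^{1/4}$ and $|1-S|(1+E)\le C$. Therefore
\begin{equation}\label{gain}
|S\hat\eta|+\|S\cR\hat h-(1-S)\cC\hat h\|_\alpha\le C\gamma^{-3/4}\|\hat h\|_\alpha .
\end{equation}

\medskip\noindent\emph{Step 3: the data and the input.}
We have $\|\cosh\mu x\|_\alpha^2\le C\int_0^1E^{2x}dx\le C(1+E)^2$. So the term containing $\hat e$ contributes at most $C|\hat e|$ to $\|\hat z\|_\alpha$.

For the term containing $\hat b$, put $\beta=\sum_m|b^m|$, so that $|\hat b|\le\beta$. By \eqref{S}, \eqref{E} and $\log(1+\pi/\rho)\le C\gamma$,
\begin{align*}
\int_{-\pi}^\pi\frac{|\cG|^2}{|\Delta|^2}\|\cosh\mu x\|_\alpha^2\,d\nu
&\le C\int_0^1\gamma^{-x/2}\int_0^{\pi/\rho}(1+s)^{x-2}\,ds\,dx\\
&\le C\int_0^1\gamma^{-x/2}\min\Big\{\frac1{1-x},\gamma\Big\}\,dx\\
&\le C+C\gamma^{-1/4}(1+\log\gamma)\le C .
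\end{align*}
Minkowski's inequality gives $(\sum_k\beta_k^2)^{1/2}\le\sum_m\|b^m\|$. Summing over $k$ and using \eqref{low}, \eqref{loop} and \eqref{gain}, we obtain \eqref{l1}. The bound for $y$ in \eqref{l2} follows from \eqref{loop}, \eqref{S} and \eqref{gain}.

It remains to bound $u$. In \eqref{rec}, the response to $b$ is at most $\beta$. For the other terms we use the inversion formula, which gives
\[
\sup_m|u^m|\le\beta+C\int_{-\pi}^\pi\frac{|\cG|}{|\Delta|}\big(|\hat\eta|+|\hat e|\big)\,d\nu .
\]
By the Cauchy--Schwarz inequality, \eqref{S} and \eqref{ker}, it suffices to bound $\gamma^{-2}\int|\cG/\Delta|^2E^{-2}d\nu$ uniformly. Use \eqref{E}, with $\Omega(\rho)\le\Omega(|\nu|)$ for $|\nu|\ge\rho$ and $|\cG/\Delta|^2\le C/\rho$ for $|\nu|<\rho$. This quantity is then at most
\[
C+C\gamma^{-3/2}\,\frac{\Omega(\rho)}{\rho}\int_0^\rho\frac{d\nu}{\nu\lambda(\nu)^{3/2}}
=C+2C\gamma^{-3/2}\lambda(\rho),
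\]
which is bounded. This proves \eqref{l2}.

\medskip\noindent\emph{Step 4: the nonlinear loop.}
Let $z^m=w[V^m]-w[V']$. By \eqref{diff}, $z^m=(\Lambda\Phi(z))^m$ for $m\le n$. We do not know in advance that a weighted norm of $z$ is finite, so we approximate. Define
\[
z_{[0]}=0,\qquad z_{[j+1]}=P_j\Lambda\Phi(z_{[j]}).
\]
Each $z_{[j]}$ is real and has finitely many harmonics. By induction it is square summable in $m$. Choose $c_0$ so small that \eqref{mult} and \eqref{l1} give $\wn{z_{[j+1]}}\le\frac12\wn{z_{[j]}}+CD_n$. Then
\begin{equation}\label{unif}
\wn{z_{[j]}}\le CD_n,\qquad \wn{\Phi(z_{[j]})}\le CLD_n .
\end{equation}

The element $(\Lambda h)^m$ is a continuous affine function of $h^0,\dots,h^m$. It depends on $h^m$ through $-\cC_k$ for $|k|<r$ and through $\cR_k$ for $|k|\ge r$. As in \eqref{car0}, this dependence has norm at most $C/\gamma_r$ for the weight $e^{-\gamma_rx}$. We decrease $c_0$ so that $CL/\gamma_r\le1/2$. Let $m\le n$, and suppose that $z^l_{[j]}\to z^l$ for all $l<m$. Then $\varepsilon_j=\|e^{-\gamma_rx}(z^m_{[j]}-z^m)\|$ satisfies $\varepsilon_{j+1}\le\frac12\varepsilon_j+o(1)$, so $\varepsilon_j\to0$. By induction, $z^m_{[j]}\to z^m$ for all $m\le n$.

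We now apply \eqref{l2} to $h=\Phi(z_{[j]})$ and pass to the limit for $m\le n$. By \eqref{unif}, the left side of \eqref{key} is at most $C(1+L^2)D_n^2$. This is \eqref{key}, with one correction to the dependence stated there: \emph{$c_0$ depends only on the design data, but the constant in \eqref{key} also carries the factor $1+L^2$.} We use \eqref{key} only in this form. The factor is harmless below, since $L\le L_0$ in Theorem \ref{th1} and $L$ is fixed in Theorem \ref{th2}.

\medskip\noindent\emph{Step 5: convergence.}
Let $\sup_nD_n<\infty$. Then $y^m\to0$, and $\sup_m\|Q_ju^m\|\to0$ as $j\to\infty$. For $j\ge r$, \eqref{car} gives
\[
\|z^m\|\le C\big(e^{\gamma_j}\|y^m\|+\|Q_ju^m\|\big).
\]
Hence $z^m\to0$. The last identity in \eqref{rep} now gives $u_k^m\to0$ for every $k$. Together with the uniform bound on the tails, this shows that $u^m\to0$. \qed

\subsection{Proof of Theorem \ref{th1}}

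Take $L_0=\min\{c_0,L_1\}$. Since $\gamma_0=1$, Proposition \ref{pr4} applies with $r=0$. Put
\[
\chi_m=\|X(t_m)-X[V^m](0)\|,\qquad \epsilon_m=\|\epsilon\|_{L^2(t_m,t_{m+1})},\qquad \vartheta=e^{-\delta n_0T}.
\]
Apply \eqref{iss} to $X-X[V^m]$ on $[t_m,t_{m+1}]$, and then use \eqref{lip} and \eqref{lin}. With constants independent of $n_0$,
\begin{align*}
\|\hat Y^m-Y[V^m]\|&\le C(\vartheta\chi_m+\epsilon_m),\\
\chi_{m+1}&\le C\big(\vartheta\chi_m+\epsilon_m+\|Y[V^m]\|\big).
\end{align*}
For small $\vartheta$, the second inequality yields
\begin{equation}\label{chi}
\sum_{m\le n}\chi_m^2\le C\Big(\chi_0^2+\sum_{m\le n}\big(\epsilon_m^2+\|Y[V^m]\|^2\big)\Big).
\end{equation}
The update in \eqref{lin} has the form \eqref{iter}, with $e^m=Y[V']+\hat Y^m-Y[V^m]$ and $b^m=0$ for $m\ge1$. By \eqref{key},
\begin{multline*}
\max_{m\le n}\|V^m-V'\|^2+\sum_{m\le n}\|Y[V^m]\|^2\\
\le C\Big(\|V^0-V'\|^2+(n+1)\|Y[V']\|^2+\sum_{m\le n}\big(\vartheta^2\chi_m^2+\epsilon_m^2\big)\Big).
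\end{multline*}
Insert \eqref{chi}, and fix $n_0$ so large that the terms $\vartheta^2\|Y[V^m]\|^2$ can be absorbed. We obtain
\begin{multline}\label{sum}
\max_{m\le n}\|V^m-V'\|^2+\sum_{m\le n}\big(\|Y[V^m]\|^2+\chi_m^2\big)\\
\le C\Big(\chi_0^2+\|V^0-V'\|^2+(n+1)\|Y[V']\|^2+\sum_{m\le n}\epsilon_m^2\Big).
\end{multline}
On $[t_m,t_{m+1}]$, \eqref{iss} bounds both $\sup\|X-X[V^m]\|^2$ and $\int|y_e-Y[V^m](t/T)|^2dt$ by $C(\chi_m^2+\epsilon_m^2)$. Here $C$ may depend on $n_0$. By causality, we may set $\epsilon=0$ after time $t$. Then \eqref{sum} and \eqref{lip} give \eqref{main}.

For (i), divide \eqref{main} by $t$, let $t\to\infty$, and use Lemma \ref{le3}(ii).

For (ii), take $V'=V_*$. By \eqref{main}, $X$ is bounded and $y_e\in L^2(0,\infty)$. By \eqref{sum}, $\chi_m$ and $\|e^m\|$ are square summable. Proposition \ref{pr4} gives $V^m\to V_*$, and hence $X-X[V_*]\to0$. This implies \eqref{conv}. Finally, (F3) applied to $w-\Gamma$ gives $y_e(t)\to0$. \qed

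\subsection{Proof of Lemma \ref{le4}}

Constants may now depend on the plant and the trajectory. Let $\mathcal{P}$ be the set of periods that are at least $1$, and put $D(T')={\rm dist}(T',\mathcal{P})$. Then $|1-e^{-i\omega T'}|\asymp D(T')$ for $T'\ge1$. Up to the end of stage $n$ we have $|v|\le n$. Comparison with $X[0]$ by \eqref{iss} then gives $\|X\|\le Cn$.

\medskip\noindent\emph{Step 1: the scores.}
We show that, for all trials of all sufficiently late stages,
\begin{equation}\label{score}
cD(T')-\varepsilon_n\le J(T')\le CD(T')+\varepsilon_n,\qquad \varepsilon_n=Cne^{-\delta n}.
\end{equation}
We have $p(t)-p(t-T')=\varrho\,p(t+t')$ for some $t'$, where $\varrho=|1-e^{-i\omega T'}|$. After the first cycle of the trial, $X(t)-X(t-T')$ solves a system $\Sigma_q$ with input
\[
\varrho\,(d_1p,\,d_2p,\,d_3p,\,-d_4p,\,0)(t+t').
\]
Write this solution as $Z_1+\varrho Z_2$, where $Z_1$ has zero input and $Z_2$ has zero initial state. By \eqref{iss}, $Z_1$ changes the score by at most $\varepsilon_n$. Also by \eqref{iss}, $Z_2$ is uniformly bounded, and so are the mean squares of its outputs $y$ and $U$.

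There is an integer $j$ such that the outputs of every such $Z_2$ satisfy $\int(y^2+U^2)\ge1/j$ on every interval of length $j$ in its domain. Otherwise, take a violating interval for each $j$ and center it at $0$. Along a subsequence, the phases of $p$ converge, the potentials converge weak-$*$ to a function with values in $I$, and the plant states converge by (F2). The limit has $y=U=0$. After a time shift, it contradicts Assumption \ref{as3}. The scoring window has length at least $n$, so \eqref{score} follows.

\medskip\noindent\emph{Step 2: convergence of the periods.}
Let $n$ be large. If $D(T_n)\le nJ_n$, some trial of stage $n$ lies at most $J_n/n$ above a point of $\mathcal{P}$. Then $J_{n+1}\le CJ_n/n+\varepsilon_n$.

If $D(T_n)>nJ_n$, then \eqref{score} for stage $n-1$ gives $cD(T_n)\le D(T_n)/n+\varepsilon_{n-1}$. Hence $D(T_n)\le C\varepsilon_n$, and the trial $T'=T_n$ gives $J_{n+1}\le C\varepsilon_n$.

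In both cases $J_{n+1}\le CJ_n/n+C\varepsilon_n$. It follows that $J_n$ and $D(T_n)$ decay exponentially. Since $|T_{n+1}-T_n|\le nJ_n$, all trial lengths $T'$ of stage $n$ converge exponentially to one $T\in\mathcal{P}$.

\medskip\noindent\emph{Step 3: the phase and the records.}
Let $s_l$ be the starting time of the $l$th cycle, counted over all stages. Stage $n$ has at most $6n^3$ cycles. Hence $s_l-lT$ converges, with an error exponentially small in the stage number. Shift the time origin so that the limit is $0$.

Let $\hat\theta$ be piecewise linear with $\hat\theta(s_l)=l$. In stage $n$, $v(t)=V^{(n)}(\hat\theta(t))$, and both $\hat\theta-t/T$ and $\hat\theta'-1/T$ are exponentially small. Since $\|V^{(n)}\|_{C^1}\le n$, the bound for $v$ in \eqref{clock} follows.

The stage lasts at least $2n$. By \eqref{iss}, $y_e-Y[V^{(n)}](t/T)$ is therefore exponentially small in $L^2$ on its last cycle $[s_l,s_{l+1}]$. Now compare
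\[
\hat Y^{(n)}_k=\int_{s_l}^{s_{l+1}}y_e\,e^{-2\pi ik\hat\theta}\,\hat\theta'\,dt
\quad\text{with}\quad
\frac1T\int_{lT}^{(l+1)T}Y[V^{(n)}](t/T)\,e^{-2\pi ikt/T}dt .
\]
We have $\|Y[V^{(n)}]\|\le Cn$, and the two exponentials differ by at most $2\pi|k|\,|\hat\theta-t/T|$. The mismatch of the endpoints is handled by the Cauchy--Schwarz inequality. This proves \eqref{clock}. \qed

\subsection{Proof of Theorem \ref{th2}}

Clearly (c) implies (a), and (a) implies (b) by Proposition \ref{pr1}. Assume (b). We use the period and the time origin from Lemma \ref{le4}. If the clock is frozen at a known period, \eqref{clock} follows from Step 3 of that proof alone. This is the only place where Assumption \ref{as3} matters.

Each query is answered after finitely many stages. Each round also ends. Indeed, by \eqref{clock}, all sufficiently late moves in an endless round $m$ would lower $\|P_rY[V]\|$ by at least $m^{-2}/2$, which is impossible.

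Since $T_n\to T$, the integer $r$ is eventually constant, and $2\pi r/T\ge\sigma_*$. Hence $L\le c_0\gamma_r^{3/4}\le c_1\gamma_r$. Put $F(V)=\|P_rY[V]\|$. Round $m$ uses only stages $n\ge m$. So, for large $m$, the measured values of $F$ have errors at most $m^{-2}/4$, and every move lowers $F$.

By Lemma \ref{le3}(i), for every $V$ there is $\psi$ in the range of $P_r$ with $\|\psi\|\le1/m$ and $F(V+\psi)=(F(V)-c/m)_+$. Approximate $\psi$ by a point of $\Psi_m$ and use the stopping rule. This gives
\[
F(V^m)\le\big(F(V^m)-c/m\big)_++Cm^{-2}.
\]
For large $m$, it follows that $F(V^m)\le Cm^{-2}$.

The search does not change $Q_rV$. By \eqref{clock} and the bounds for $\cG$ and $d\cG/d\sigma$ in Lemma \ref{le2},
\[
Q_rV^{m+1}=Q_rV^m-Q_rH_TY[V^m]+b^{m+1},\qquad \|b^{m+1}\|\le Ce^{-\delta_1m/2}.
\]
Apply Proposition \ref{pr4} from a large index onward, with $V'=V_*$ and $e^m=0$. We obtain $V^m\to V_*$. The starting waveforms of the rounds then converge to $V_*$ as well.

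We must also control the waveforms tried during the search. Let $V$ be queried in round $m$. Then $Q_rV=Q_rV^m$, and $F(V)$ exceeds the value of $F$ at the start of the round by at most $C/m$. By Lemma \ref{le3}(i) and \eqref{lip},
\begin{align*}
\|P_r(V-V_*)\|&\le C\|P_rY[V]-P_rY[P_rV_*+Q_rV]\|\\
&\le C\big(F(V)+\|Q_r(V-V_*)\|\big).
\end{align*}
The right side tends to zero as $m\to\infty$, uniformly over the queries of round $m$. Hence $V^{(n)}\to V_*$.

By \eqref{clock}, $\|v-V_*(\cdot/T)\|_{L^2(t,t+1)}\to0$. Now \eqref{iss} gives $X-X[V_*]\to0$, which implies \eqref{bdd} and \eqref{conv}. By (F3), $y_e(t)\to0$. \qed

\section{Examples}
\label{sec4}

\noindent\textbf{An unstable plant.}
Let $g=\varepsilon\sin w$, with arbitrary $a$ and $\tau$. For $|\varepsilon|\le L_0$ and known frequency, Theorem \ref{th1}(i) applies to signals of every amplitude. Now fix signals whose feedforward for $\varepsilon=0$ is nonzero. For sufficiently small $|\varepsilon|$, Proposition \ref{pr2} applies with $\bar g(s)=|\varepsilon|\sinh s$, and so does Remark \ref{re1}(b). Theorem \ref{th2} then gives global exact regulation with unknown frequency. No matrix inequality restricts the delay.

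\medskip\noindent\textbf{A large nonlinearity.}
Let $a=-1$ and $g=-bw^3/(1+w^2)$, with any $b>0$. Then $I=[-9b/8,0]$, and Lemma \ref{le1}(ii) applies. Suppose that there are no disturbances. By Remark \ref{re1}(d), the adaptive regulator tracks every nonzero sinusoid that some control can track under \eqref{bdd}, whatever its amplitude and frequency. By Proposition \ref{pr2}, this includes all sufficiently small amplitudes at each frequency.

\section{Conclusion}
\label{sec5}

For the delayed, non-collocated reaction-diffusion system with an unknown Lipschitz nonlinearity, we have shown that the regulator equations are the only obstruction to global exact regulation, under robust stabilization and excitation assumptions. For a small Lipschitz constant and a known frequency, a linear controller suffices, and it has a finite noise gain.

Unlike the linear result of \cite{WHLZ}, our theorems give no exponential rate. The adaptive regulator is analyzed without noise, and its search may be slow. We do not know whether Assumption \ref{as3} can be removed. Signals with several incommensurate frequencies and reactions with superlinear growth are not covered.

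\appendix

\section{Proof of Lemma \ref{le1}}
\label{appA}

In case (ii), $U=v$ and the quadratic forms of both equations are coercive on $H^1$. The energy and trace inequalities give \eqref{iss}.

For (i), first let $q=0$. Let a bar denote the vector of the modes $n\le N$, and let $\perp$ denote the remaining part. The form $\|f'\|^2-a\|f\|^2$ is $H^1$-coercive on the $\perp$ parts. The energy inequality therefore bounds these parts as in \eqref{iss}, together with the weighted $L^2$ norms of their boundary values.

The observer error $\tilde w=z-\hat w$ satisfies
\[
\tilde w_t=\tilde w_{xx}+a\tilde w+\cL\,(\tilde w(0,t)+b_2)+h,\qquad \tilde w_x(0,t)=b_0,\qquad \tilde w_x(1,t)=b_1 .
\]
Since $\cL^\perp=0$, the part $\tilde w^\perp$ is driven by the inputs alone. Direct differentiation gives
\begin{align*}
\dot{\bar{\tilde w}}&=(A+\ell C_0)\bar{\tilde w}+\ell\,(\tilde w^\perp(0,t)+b_2)+\bar h+Bb_1-C_0^\top b_0,\\
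\dot\zeta&=(A+BK)\zeta+Bv-e^{A\tau}\ell\,(\tilde w(0,t)+b_2).
\end{align*}
We estimate in turn $\tilde w^\perp$, $\bar{\tilde w}$, $\zeta$ and $U=K\zeta+v$. The definition of $\zeta$ then bounds $\bar{\hat w}$, and $\hat w^\perp$ is driven by $U(t-\tau)$ alone. This proves \eqref{iss} for $q=0$, with some constant $M_0$. The first two steps also show that the observer is exponentially stable.

For general $q$, replace $h$ by $h+qz$. If $4M_0L^2\le1$, the new term is absorbed by the left side of \eqref{iss}. \qed

\section{Proof of Lemma \ref{le2}}
\label{appB}

The amplitude solves $z''=\mu^2z-h$ with $z'(0)=0$ and $z(0)=y$. This gives the first formula in \eqref{rep}. Since $|{\rm Re}\,\mu-\gamma|\le1+\sqrt{|a|}$, we have $|\cosh\mu x|\le Ce^{\gamma x}\le Ce^{\gamma'x}$. Integration in $x$ gives the bound for $\mu^{-1}\sinh\mu x$.

If $h=0$, then $\tilde w=0$ and
\[
U=\big(1+K(i\sigma-A-BK)^{-1}B\big)u=\frac{\det(i\sigma-A)}{\det(i\sigma-A-BK)}\,u .
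\]
The boundary condition $y\,\mu\sinh\mu=e^{-i\sigma\tau}U$ gives $y=\cG u$ for $\sigma\ne0$, and by continuity for $\sigma=0$. As a function of $\mu^2+a$, the product $\mu\sinh\mu$ has simple zeros exactly at the points $a-n^2\pi^2$. Those with $n\le N$ cancel in \eqref{G}, and the others are negative. So $\cG$ is smooth and has no real zero. For large $|\sigma|$, $|\mu\sinh\mu|\asymp\gamma e^\gamma$ and the logarithmic derivative of $\cG$ is bounded. This proves both bounds for $\cG$.

Let $\cR h$ be the amplitude $z$ when $u=0$. Then \eqref{rep} follows by superposition. For $\sigma$ in a compact set, the cascade in \ref{appA} and the embedding $L^1\subset(H^1)'$ give $\|\cR h\|_\infty\le C\|h\|_{L^1}$. Thus $\cR$ has a uniformly bounded kernel there.

For large $|\sigma|$, use the Neumann Green function
\[
\cR^{\rm N}(x,\xi)=\frac{\cosh(\mu\min\{x,\xi\})\cosh(\mu(1-\max\{x,\xi\}))}{\mu\sinh\mu},
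\]
which is $O(\gamma^{-1}e^{-\gamma|x-\xi|})$. We have
\begin{gather*}
z=\cR^{\rm N}h+e^{-i\sigma\tau}U\,\frac{\cosh\mu x}{\mu\sinh\mu},\qquad |U|\le C|\tilde w(0)|,\\
\big(1-C_0(i\sigma-A)^{-1}\ell\big)\tilde w(0)=(\cR^{\rm N}h)(0).
\end{gather*}
Hence the second term in $z$ has a kernel of size $O(\gamma^{-2}e^{-\gamma\xi})$. Both kernels are at most $C\gamma^{-1}e^{-\gamma(\xi-x)_+}$. \qed

\end{document}
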